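# Exact Volume Asymptotics for Polynomial Optimization Over a Single Sphere and Its Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare two convex sets of forms of fixed degree $m$ that have mean zero on the unit sphere of $\mathbb R^n$. The first consists of the forms whose maximum is at most one. The second, defined for even $m$, consists of those for which the semidefinite relaxation of best rank-1 tensor approximation certifies this bound. They are affine copies of bases of the cones of nonnegative forms and of sums of squares, whose volume radii Blekherman determined up to constant factors. We determine both radii up to a factor $1+o(1)$ as $n\to\infty$. For every $m\ge3$, the first is given by the ground state energy of the pure spherical spin glass. For every even $m\ge4$, the second has a closed form, because the moment constraints have the same effect on volume as a uniformly random subspace. For quartics, the ratio of the radii is asymptotic to $\gamma/\sqrt n$ with $\gamma\approx7.65$.

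**Keywords** Polynomial Optimization Over a Single Sphere, Semidefinite Programming, Best Rank-1 Tensor Approximation, Sums of Squares, Volume

**MSC(2010)** 90C22, 14P10, 52A23, 60B20

## 1 Introduction

This paper concerns the maximization of a real form $f$ of degree $m\ge3$ over a single sphere,
$$f_{\max}:=\max_{x\in\mathbb R^n}\ f(x)\quad\text{s. t.}\quad\|x\|=1.\tag{1.1}$$
We identify $f$ with the symmetric tensor for which $f(x)=\langle f,x^{\otimes m}\rangle$. Solving (1.1) for $\pm f$ gives a best rank-1 approximation of this tensor.

For $m=2d$, Nie and Wang [16] and Jiang, Ma and Zhang [14] introduced semidefinite programming (SDP) relaxations of (1.1). Hu, Jiang, Liu and Wen [13] proved that the two are equivalent. By duality [16], their common value is
$$f_{\rm sdp}=\min\{\gamma:\ \gamma\|x\|^m-f\text{ is a sum of squares (SOS)}\}.$$
It is observed in [13, 16] that the relaxation is usually tight in experiments. This raises the question of how large a share of the valid bounds it can certify. Let $H$ be the space of forms of degree $m$ with the Frobenius norm, let $D=\binom{n+m-1}{m}$ be its dimension, and let $H_0$ be the subspace of forms with mean zero on the sphere. We measure this share by the volumes of
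$$\mathcal N=\{f\in H_0:f_{\max}\le1\},\qquad\mathcal S=\{f\in H_0:f_{\rm sdp}\le1\}\subset\mathcal N.$$

The closest earlier work is Blekherman's theorem that there are significantly more nonnegative forms than sums of squares [5, 6]. In the $L^2$ metric of the sphere, he showed that the volume radii of $\mathcal N$ and $\mathcal S$ have orders $n^{-1/2}$ and $n^{-d/2}$. His upper and lower bounds differ by constant factors, so they leave a gap exponential in $D$ for the volumes. As far as we know, the exact asymptotics of neither radius was known for any degree $m\ge3$.

The order of $f_{\rm sdp}$ on random tensors was studied in [7, 12]. Sharp constants have recently been found for two other random SDPs, the Lovász theta function [17] and ellipsoid fitting [10]. These results describe typical instances, whereas a volume depends on events of probability $e^{-\Theta(D)}$.

Our results come in two parts. In both, $m$ is fixed and $n\to\infty$. The first part treats the exact problem. For every $m\ge3$ we prove
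$$\operatorname{vrad}(\mathcal N)\sim E_m^{-1}\sqrt{D/n},$$
where $E_m$ is the ground state constant of Auffinger, Ben Arous and Černý [3]. The reason is that a Gaussian tensor is, up to scaling and a small error, a positive combination of the rank-1 tensors at which it is nearly maximal, once all are projected on harmonic forms. We show this by a smoothed version of Subag's second moment computation [21]. A by-product is the lower-tail rate, at speed $D$, of the maximum of a mean-zero Gaussian form.

The second part treats the relaxation. For every even $m=2d\ge4$ we prove
$$\operatorname{vrad}(\mathcal S)\sim\rho(p)\sqrt{n^d/d!},\qquad p=2\Big/\binom{2d}{d},$$
with the explicit function $\rho$ in (3.2). The set $\mathcal S$ is essentially a fixed, highly structured projection of the positive semidefinite matrices of bounded trace. We show that it has the same volume radius as a random projection.

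This part uses several ideas from elsewhere. The correspondence between Chebyshev polynomials and chains of graph matrices appears in [10, 17], and norm bounds through minimum cuts appear in [1]. We also use Bolthausen's conditioning technique [8]. The transfer of universality from iterative algorithms to convex problems follows [11].

**Notations.** The volume radius $\operatorname{vrad}(\mathcal K)$ of a convex body is the radius of the Euclidean ball with the same dimension and volume. We write $\sigma$ for the uniform probability measure on the sphere and $x_\pm=\max(\pm x,0)$. The symbol $\sim$ means that the ratio tends to one. Functions of symmetric matrices are defined through their eigenvalues. The Urysohn and Alexandrov–Fenchel inequalities and the Steiner and Kubota formulas can be found in [20].

Section 2 computes the volume of $\mathcal N$, and Section 3 that of $\mathcal S$. Section 4 evaluates the constants.

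## 2 The Volume for the Exact Problem

### 2.1 Approximate Critical Points

Let $m\ge3$ and let $G$ be a standard Gaussian vector in $H$. Define
$$E_m^2:=\min_{0\le y<1}\ \frac{2(m-1)}{m-2+my}\log\frac{(m-1)(1+y)}{1-y}.\tag{2.1}$$
Equivalently, $E_m$ is the positive zero of $E\mapsto\min_y\Theta(E,y)$, where
$$\Theta(E,y)=\frac12\log\frac{(m-1)(1+y)}{1-y}-\frac{m-2+my}{4(m-1)}E^2.$$
The minimum is attained at $y^2=(1-\frac{4(m-1)}{mE^2})_+$, and its value is the complexity function of [3]. By [3, Theorem 2.12], for every $\varepsilon>0$,
$$\mathsf{Prob}\big(G_{\max}\le(E_m+\varepsilon)\sqrt n\big)\to1.\tag{2.2}$$

Fix $0<E<E_m$ and $0<s<1$, and put $u=E\sqrt n$. For a unit vector $x$, let $\Pi_x$ be the orthogonal projection of $H$ onto the $n$-dimensional space $\{\operatorname{sym}(x^{\otimes(m-1)}\otimes y):y\in\mathbb R^n\}$. Let $w_x$ be the density of the Gaussian law with mean $ux^{\otimes m}$ and covariance $I-s\Pi_x$, relative to the law of $G$. For $s$ near one, $w_x(G)$ selects the forms that have an approximate critical point of value about $u$ at $x$. We have
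$$\mathsf E\,w_x(G)=1,\qquad\mathsf E\,[w_x(G)G]=ux^{\otimes m}.$$

We compute $K(r):=\mathsf E\,w_x(G)w_{x'}(G)$, where $r=\langle x,x'\rangle$. The range of $\Pi_x$ has an orthonormal basis consisting of $x^{\otimes m}$ and the tensors $\sqrt m\operatorname{sym}(x^{\otimes(m-1)}\otimes y)$, with $y$ in an orthonormal basis of $x^\perp$. Choose one $y$ in the plane of $x$ and $x'$, and obtain the basis at $x'$ by the reflection exchanging $x$ and $x'$. The matrix of inner products between the two bases is then $C\oplus r^{m-1}I_{n-2}$, where
$$C=\begin{pmatrix}r^m&r^{m-1}\sqrt{m(1-r^2)}\\ r^{m-1}\sqrt{m(1-r^2)}&(m-1)r^{m-2}(1-r^2)-r^m\end{pmatrix},\qquad\det C=-r^{2m-2}.$$
After diagonalization, $K$ is a product of bivariate Gaussian integrals. A pair with correlation $c$ and mean shift $v$ contributes $(1-s^2c^2)^{-1/2}\exp(v^2c/(1+sc))$. Hence
$$K(r)=\det(I-s^2C^2)^{-1/2}\,(1-s^2r^{2m-2})^{-(n-2)/2}\,e^{u^2g_s(r)},\tag{2.3}$$
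where
$$g_s(r)=\frac{r^m-sr^{2m-2}}{1+s(m-1)r^{m-2}(1-r^2)-s^2r^{2m-2}}.$$
The denominator equals $\det(I+sC)$ and is positive. For independent uniform $x,x'$, the density of $r$ is $O(\sqrt n)(1-r^2)^{(n-3)/2}$. The relevant exponent is therefore
$$\Psi_s(r)=\frac12\log\frac{1-r^2}{1-s^2r^{2m-2}}+E^2g_s(r).$$
The case $s=1$ occurs in [21]. We include a proof of the inequality needed for that case.

**Lemma 2.1.** *For $0<E<E_m$ there are $s\in(0,1)$ and $c>0$ such that $\Psi_s(r)\le-cr^2$ for all $|r|<1$.*

*Proof.* We first show that $\Psi_1<0$ on $(0,1)$. Put $M=m-1$, $r=e^{-z}$, $h(v)=v/(e^v-1)$ and $\chi(t)=\sinh(zt)/(zt)$. The function $h$ is convex and decreasing, and $(M-1)/\log M\le m/2$. Jensen's inequality gives
$$\log\frac{1-r^{2M}}{1-r^2}=\int_1^Mh(2zt)\frac{dt}t\ge h(mz)\log M.$$
Since $v\mapsto\chi(\sqrt v)$ is convex,
$$\chi\Big(\frac{M-1}2\Big)\chi\Big(\frac m2\Big)=\frac1{M^2-1}\int_1^{M^2}\chi(\sqrt v)\,dv\le\frac{\chi(1)+\chi(M)}2.$$
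Consequently
$$g_1(r)=\frac{M-1}{2M}\,\frac{e^{-mz/2}\chi(\frac{M-1}2)}{\chi(1)+\chi(M)}\le\frac{M-1}{4M}\,\frac{e^{-mz/2}}{\chi(m/2)}=\frac{M-1}{4M}h(mz).$$
Taking $y=0$ in (2.1) shows that $E^2<2M\log M/(M-1)$. Thus $\Psi_1(r)<0$.

For $s<1$ we have $\Psi_s(r)\le\Psi_s(|r|)$, and $\Psi_s(r)\to-\infty$ as $r\to1$. Also $\Psi_s(r)=-r^2/2+O(|r|^3)$ near zero, uniformly in $s$. It therefore suffices to exclude sequences $s_j\uparrow1$ and $r_j\to r\in(0,1]$ with $\Psi_{s_j}(r_j)\ge0$. The first paragraph excludes $r<1$. If $r=1$, pass to a subsequence along which
$$\frac{1-s_j}{1-s_j+(m-1)(1-r_j^2)}\to y\in[0,1].$$
Expanding numerators and denominators to first order in $1-s_j$ and $1-r_j^2$ gives $\Psi_{s_j}(r_j)\to-\Theta(E,y)$, which is read as $-\infty$ when $y=1$. This limit is negative because $E<E_m$. □

Fix this $s$. Let $\pi$ be the orthogonal projection onto the harmonic forms. They form an irreducible representation of $O(n)$ of dimension $D_h=D-O(n^{m-2})$. Define
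$$Z=\int\pi(x^{\otimes m})\,w_x(G)\,d\sigma(x).$$

**Lemma 2.2.** *There is a number $\lambda\sim E\sqrt n/D$ such that $\mathsf E\|Z-\lambda\pi G\|^2=o(\lambda^2D)$.*

*Proof.* The kernel $q(r)=\langle\pi x^{\otimes m},\pi x'^{\otimes m}\rangle$ is the monic orthogonal polynomial of degree $m$ for the law of $r$. It satisfies $|q|\le q(1)\le1$ and $q(1)\to1$. By Schur's lemma,
$$\mathsf E[q(r)r^m]=\mathsf E[q(r)^2]=q(1)^2/D_h.$$
We have $\mathsf E\langle Z,\pi G\rangle=uq(1)$ and $\mathsf E\|Z\|^2=\mathsf E[q(r)K(r)]$. With $\lambda=uq(1)/D_h$, it follows that
$$\mathsf E\|Z-\lambda\pi G\|^2=\mathsf E\big[q(r)\,(K(r)-1-u^2r^m)\big].$$
By Lemma 2.1, the region $|r|>n^{-1/2}\log n$ contributes $e^{-\Omega(\log^2n)}$. On the remaining region, (2.3) gives
$$\log K(r)=u^2r^m+O(nr^{2m-2}+r^{2m-4}).$$
There $K(r)-1-u^2r^m=O(n^{2-m}\log^{2m}n)$. By the Cauchy–Schwarz inequality, the expectation is $O(n^{2-3m/2}\log^{2m}n)$. Since $m>2$, this is $o(n^{1-m})=o(\lambda^2D)$. □

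### 2.2 The Volume

We use the slicing theorem of Klartag and Lehec [15] in the following form. If a uniform point $X$ of a convex body $\mathcal K$ has mean zero and scalar covariance, then $\mathsf E\|X\|^2\le C_0^2\operatorname{vrad}(\mathcal K)^2$, where $C_0$ is an absolute constant.

**Theorem 2.3.** *For every fixed $m\ge3$, $\operatorname{vrad}(\mathcal N)\sim E_m^{-1}\sqrt{D/n}$ as $n\to\infty$.*

*Proof.* Let $G^0$ be the projection of $G$ onto $H_0$. On the sphere it differs from $G$ by a constant of variance at most one. By (2.2), the Gaussian measure of $(E_m+\varepsilon)\sqrt n\,\mathcal N$ tends to one. Among sets of a given volume, a centered ball has the largest Gaussian measure. So this set has volume radius at least $(1-o(1))\sqrt D$, which is the lower bound.

For the upper bound, let $\mathcal N_h$ be the set of harmonic forms in $\mathcal N$. The volume of a section of $\mathcal N$ parallel to $\mathcal N_h$ is a log-concave, $O(n)$-invariant function of the shift. Every orbit in $H_0$ has barycenter zero, so $\mathcal N_h$ is the largest such section.

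Every $f\in\mathcal N$ satisfies $\|f\|_{L^1(\sigma)}\le2$. The reproducing kernel bound $\|f\|_{L^\infty}\le\sqrt D\|f\|_{L^2}$ then gives $\|f\|_{L^\infty}\le2D$. By polarization, $\mathcal N$ lies in a ball of radius $n^{O(1)}$. Since $\mathcal N_h$ has codimension $o(D/\log n)$, we get $\operatorname{vol}(\mathcal N)\le e^{o(D)}\operatorname{vol}(\mathcal N_h)$. It is thus enough to bound $R=\operatorname{vrad}(\mathcal N_h)$.

By irreducibility, the slicing theorem applies to $\mathcal N_h$. Hence $\mathcal K=\{f\in\mathcal N_h:\|f\|\le2C_0R\}$ has at least half of its volume. For $f\in\mathcal K$,
$$\langle f,Z\rangle=\int f(x)w_x(G)\,d\sigma\le\int w_x(G)\,d\sigma,$$
and the right-hand side has mean one. Lemma 2.2 yields
$$\mathsf E\max_{f\in\mathcal K}\langle f,\pi G\rangle\le\lambda^{-1}+o(R\sqrt D).$$
By Urysohn's inequality, $(1-o(1))R\le(1+o(1))\sqrt{D/n}/E+o(R)$. Letting $E\uparrow E_m$ finishes the proof. □

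**Corollary 2.4.** *For fixed $m\ge3$ and $0<t<1$, a standard Gaussian form $G^0$ in $H_0$ satisfies*
$$\frac1D\log\mathsf{Prob}\big(G^0_{\max}\le tE_m\sqrt n\big)\to\log t+\frac{1-t^2}2.$$

*Proof.* The event is a convex set of volume radius $(t+o(1))\sqrt D$. Comparison with a ball gives the upper bound. For $t'<t$, the vector $t'G^0$ lies in this set and has norm $(t'+o(1))\sqrt D$ with probability tending to one. At such points, the density of $G^0$ divided by that of $t'G^0$ is $\exp(D[\log t'+(1-t'^2)/2+o(1)])$. Let $t'\uparrow t$. □

## 3 The Volume for the SDP Relaxation

### 3.1 Reduction to a Projection

From now on $m=2d\ge4$. Call a tensor *multilinear* if it vanishes whenever two indices coincide. Let $\mathcal V$ be the space of multilinear symmetric tensors of order $d$, of dimension $N=\binom nd$. Let $\mathbb S$ be the space of symmetric operators on $\mathcal V$, of dimension $L=N(N+1)/2$. Put $\tau=\operatorname{tr}/N$ and $\|W\|_2^2=\tau(W^\top W)$. Volumes in $\mathbb S$ and its subspaces refer to this norm. Let $\mathbb B$ be its unit ball, let $\mathbb B_{\rm op}$ be the unit ball of the operator norm, and set
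$$\mathcal T=\{Q\in\mathbb S:Q\succeq0,\ \tau Q\le1\}.$$
Square matricization identifies the multilinear symmetric tensors of order $2d$ with a subspace of $I^\perp\subset\mathbb S$, which we call the *moment subspace*. Its dimension is $k=\binom n{2d}$, and $k/L\to p=2/\binom{2d}d$. Let $P_{\rm mom}$ be the orthogonal projection onto it.

**Lemma 3.1.** $\operatorname{vrad}(\mathcal S)\sim\sqrt N\operatorname{vrad}(P_{\rm mom}\mathcal T)$.

*Proof.* Let $\mathcal P$ be the set of SOS forms with spherical mean at most one. It is a pyramid over $\|x\|^m-\mathcal S$ whose height lies between $1$ and $n^{O(1)}$. It contains the ball of radius $1/2$ around $\|x\|^m/2$ and lies in a ball of radius $n^{O(1)}$. Hence $\operatorname{vrad}(\mathcal P)\sim\operatorname{vrad}(\mathcal S)$.

Let $\mathcal P'$ be the projection of $\mathcal P$ onto the multilinear forms, which have codimension $j=O(D/n)$. If $v$ is the largest volume of a fiber, then
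$$\binom Dj^{-1}v\operatorname{vol}(\mathcal P')\le\operatorname{vol}(\mathcal P)\le v\operatorname{vol}(\mathcal P'),$$
the left inequality being due to Rogers and Shephard [18]. Since $|\log v|=O(j\log n)=o(D)$, we obtain $\operatorname{vrad}(\mathcal P)\sim\operatorname{vrad}(\mathcal P')$.

Put $\gamma_n=d!/[n(n+2)\cdots(n+2d-2)]\sim1/N$. For a form $q$ of degree $d$, the Hermite expansion gives $\int q^2d\sigma\ge\gamma_n\|q\|^2$, with equality if $q$ is multilinear. Moreover, the multilinear part of $q^2$ depends only on that of $q$. Therefore $\mathcal P'=(\gamma_nN)^{-1}P_{\rm mom}\mathcal T$. The factor $\sqrt N$ converts $\|\cdot\|_2$ into the Frobenius norm. □

### 3.2 Random Projections

For $0<\psi<\pi$, define
$$b=\frac\pi{\psi-\sin\psi\cos\psi},\qquad c=\frac2\pi(\sin\psi-\psi\cos\psi),\qquad a=bc.$$
The left-hand side of
$$a\Big(c+2\cos\psi-\frac{2b}{3\pi}\sin^3\psi\Big)=p\tag{3.1}$$
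tends to $1$ as $\psi\to0$ and to $0$ as $\psi\to\pi$. Choose a solution $\psi$ and put
$$\rho(p)=a\,\big(b(1-p)\big)^{\frac{1-p}{2p}}\exp\Big(\frac14-\frac{a(c+2\cos\psi)}{4p}\Big).\tag{3.2}$$
The next proposition shows in particular that this value does not depend on the solution chosen.

Write $\Sigma(\mu)=\iint\log|x-y|\,d\mu(x)d\mu(y)$. We use two standard large deviation estimates for eigenvalues; see [4] and [2, Section 2.6].

- If $V$ is continuous and grows at least linearly at $\pm\infty$, then
$$\frac1L\log\frac{\int_{\mathbb S}e^{-L\tau V(W)}dW}{\operatorname{vol}(\mathbb B)}\to\frac14+\max_\mu\Big(\Sigma(\mu)-\int V\,d\mu\Big).\tag{3.3}$$
- If $\mu$ has compact support and $\varepsilon>0$, the matrices whose spectral law is within quadratic Wasserstein distance $\varepsilon$ of $\mu$ have volume at least $e^{L(\Sigma(\mu)+1/4-o(1))}\operatorname{vol}(\mathbb B)$.

**Proposition 3.2.** *Let $P$ project onto a uniformly random $k$-dimensional subspace of $I^\perp$, where $k/L\to p\in(0,1)$. Then $(\mathsf E\operatorname{vrad}(P\mathcal T)^k)^{1/k}\to\rho(p)$.*

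*Proof.* *Step 1: an equilibrium measure.* Let $V(x)=ax+\frac b2x_-^2$, and let $\mu$ be the maximizer in (3.3). Let $\omega$ be the law of $x=2\cos\psi-2\cos\theta$ for $\theta$ uniform on $[0,\pi]$. Direct integration gives
$$\int x_-\,d\omega=c,\qquad\int x_-\cos\theta\,d\omega=\frac1b,\qquad\int x_-\cos2\theta\,d\omega=\frac2{3\pi}\sin^3\psi.$$
Hence $\int V'd\omega=0$ and $\int xV'd\omega=2$. For a convex potential, these two endpoint equations determine the support [19, Section IV.1]. So $\mu$ and $\omega$ have the same support, and on it
$$2\int\log|x-y|\,d\mu(y)-V(x)\ \text{ is constant}.\tag{3.4}$$
If $y$ corresponds to the angle $\theta'$, then $\log|x-y|=-\sum_{j\ge1}\frac2j\cos j\theta\cos j\theta'$. Integrating (3.4) against $\cos\theta\,d\omega$, and then by parts, gives
$$\int x\,d\mu-2\cos\psi=\int V\cos\theta\,d\omega=\int V'\cos2\theta\,d\omega=-\frac{2b}{3\pi}\sin^3\psi.$$

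Optimality of $\mu$ under translations and dilations gives $\int V'd\mu=0$ and $\int xV'd\mu=1$. Put $A=\int x_+d\mu$, and let $t^2$ be the variance of $x_-$ under $\mu$. By (3.1), these identities become
$$\int x_-\,d\mu=c,\qquad aA=p,\qquad bt^2=1-p.$$
Thus $\int Vd\mu=aA+\frac b2(t^2-c^2)=(1+p-ac)/2$, while $\int Vd\omega=1+a\cos\psi$. Integrating (3.4) against $\mu$ and against $\omega$ shows that $2\Sigma(\mu)=\int Vd\mu-\int Vd\omega$. Therefore
$$\Lambda:=\Sigma(\mu)+\tfrac14=\tfrac14\big(p-a(c+2\cos\psi)\big).$$

*Step 2: parallel bodies.* Let $\mathcal T_1=\{Q\succeq0:\tau Q=1\}$ and $\Lambda_N(z)=\log\operatorname{vrad}(A\mathcal T_1+z\mathbb B)$. If $Q\in A\mathcal T_1$ and $\|W-Q\|_2\le z$, then
$$\tau V(W-cI)\le a\tau W-ac+\tfrac b2\|W-cI-Q\|_2^2\le aA+\tfrac b2(z^2-c^2).$$
By (3.3), for every $z>0$,
$$\limsup\Lambda_N(z)\le\Lambda+\tfrac b2(z^2-t^2).\tag{3.5}$$
Conversely, suppose that the spectral law of $W-cI$ is close to $\mu$. Then $Q=(W-cI)_+$ has $\tau Q$ close to $A$, and $\|W-Q\|_2$ is close to $t$. Hence $\liminf\Lambda_N(z)\ge\Lambda$ for every $z>t$.

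*Step 3: intrinsic volumes.* Note that $P\mathcal T=P\mathcal T_1$. Let $\rho_j$ denote the quantity in the proposition for subspaces of dimension $j$. The Steiner and Kubota formulas give
$$\Lambda_N(z)=\max_{0\le j<L}\Big[\eta\big(\tfrac jL\big)+\tfrac jL\log(A\rho_j)+\big(1-\tfrac jL\big)\log z\Big]+o(1),$$
where $\eta(q)=-q\log q-(1-q)\log(1-q)$. The maximum is $1$-Lipschitz in $\log z$, so Step 2 gives $\Lambda_N(t)\to\Lambda$.

Let $j_N$ be a maximizer for $z=t$. By (3.5), every limit point $q$ of $j_N/L$ satisfies $(1-q)\log(z/t)\le\frac b2(z^2-t^2)$ for all $z>0$. This forces $1-q=bt^2$, that is, $q=p$.

By the Alexandrov–Fenchel inequality, $j\log\rho_j$ is concave in $j$ and $\rho_j\ge\rho_{L-1}$. The last number is bounded away from zero, because $\mathcal T_1-I$ contains most of the ball of radius $1/3$ in $I^\perp$. Concavity and this lower bound allow us to replace $j_N$ by $k=j_N+o(L)$. Hence
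$$p\log\rho_k\to\Lambda-\eta(p)-p\log A-(1-p)\log t.$$
Substituting $A=p/a$ and $t^2=(1-p)/b$ gives (3.2). □

### 3.3 Generic Subspaces

We next isolate the property of random subspaces that determines the volume. For words $w$ in the positive integers, define polynomials in noncommuting self-adjoint variables by
$$U_\emptyset=1,\qquad U_i=X_i,\qquad U_{ijw}=X_iU_{jw}-\delta_{ij}U_w.\tag{3.6}$$
They form an orthonormal basis for the trace $\tau_0$ of a free semicircular system, and $U_w^*$ corresponds to the reversed word. By Voiculescu's theorem [2, 22], normalized traces of polynomials in independent normalized GOE matrices converge in probability to $\tau_0$.

A *list* consists of integers $r\le l$ and orthonormal self-adjoint polynomials $F_{r+1},\dots,F_l$. Each $F_j$ is required to be a real combination of the $U_w$ with $|w|\ge2$ and all letters smaller than $j$.

Consider a sequence of projections $P$, possibly random, onto $k$-dimensional subspaces of $I^\perp$, with $k/L\to p$. Given $P$, let $G_1,G_2,\dots$ be independent isotropic Gaussian vectors in its range with $\mathsf E\|G_i\|_2^2=1$. We call the sequence *generic* if, for every list, it can be coupled with random $S_1,\dots,S_l\in\mathbb S$ so that the following limits hold in probability:

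1. $\tau F(S)\to\tau_0(F)$ for every polynomial $F$;
2. $\|S_i-G_i\|_2\to0$ for $i\le r$;
3. $\|PF_j(S)-pF_j(S)-\sqrt{p(1-p)}\,S_j\|_2\to0$ for $r<j\le l$.

**Lemma 3.3.** *Uniformly random subspaces of $I^\perp$ are generic.*

*Proof.* We construct independent GOE matrices $S_j$, so that property 1 holds. The joint law of $G_1,\dots,G_r$ is rotation invariant in $I^\perp$, and their Gram matrix tends to the identity. We may therefore choose $S_1,\dots,S_r$ whose traceless parts have the same Gram–Schmidt frame. This gives property 2.

At step $j>r$, let $\mathcal U$ be the span of $I$, the $G_i$, and the matrices $F_i(S)$ and $PF_i(S)$ for $r<i<j$. This space is $P$-invariant. Conditionally on all matrices constructed so far, $P$ restricted to $\mathcal U^\perp$ is a uniform projection of rank $k-O(1)$. The space $\mathcal U$ has a basis within $o(1)$ of the asymptotically orthonormal family $I,S_i,F_i(S)$ with $i<j$. Hence the component $F'$ of $F_j(S)$ in $\mathcal U^\perp$ satisfies $\|F'-F_j(S)\|_2\to0$.

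By rotation invariance,
$$PF'=\xi F'+\sqrt{\xi(1-\xi)}\,\|F'\|_2\,Y,$$
where $\xi$ is a beta variable tending to $p$ and $Y$ is a uniform unit vector orthogonal to $\mathcal U$ and $F'$. Realize $Y$ as the normalized projection of a new GOE matrix $S_j$. Then $\|Y-S_j\|_2\to0$, which gives property 3. □

Call $V$ *regular* if all difference quotients of $V'$ lie in an interval $[\alpha,\beta]\subset(0,\infty)$. For $f$ in the range of $P$, put
$$\varphi(f)=\min\{\tau V(W):PW=f\},\qquad Z_V(P)=\int_{\operatorname{range}P}e^{-L\varphi(f)}df.$$

**Lemma 3.4.** *For every $\delta>0$ there is a regular $V$ such that, for large $N$ and every $k$-dimensional subspace of $I^\perp$,*
$$\big|\log Z_V(P)-\log\big(k!\,L^{-k}\operatorname{vol}(P\mathcal T)\big)\big|\le\delta L.$$

*Proof.* Let $M$ be large. We first show that the matrices in $\mathcal T$ of rank at most $N/M$ are covered by $e^{\delta_ML}$ translates of $M^{-1}\mathbb B_{\rm op}$, where $\delta_M=O(\log M/M)$.

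Put $r_j=N/(2^jM)$, and order the eigenvalues decreasingly. The part of the matrix with eigenvalue indices in $(r_{j+1},r_j]$ has rank at most $r_j$ and operator norm at most $2^{j+1}M$. Writing it as $YY^\top$ gives a $2^{-j-1}M^{-1}$-net of size $O(4^jM^2)^{Nr_j}$ for such parts. The product over $j\ge0$ proves the claim.

Now let $\varepsilon=M^{-4}$ and $V(x)=x+x_-^2/(2\varepsilon)+\varepsilon x^2/2$.

For the upper bound, note that $V(x)+\varepsilon\ge x_++x_-^2/(4\varepsilon)$. If $\tau V(W)+\varepsilon\le u$, then $\tau W_+\le u$ and $\|W_-\|_2\le M^{-2}(1+u)$. So $W_-/(1+u)$ lies in $\mathcal T$ and has at most $N/M$ eigenvalues above $1/M$. Also $P\mathbb B_{\rm op}\subset2P\mathcal T$, because $PI=0$. Thus $\{\varphi+\varepsilon\le u\}$ is covered by $e^{\delta_ML}$ translates of $(u+4(1+u)/M)P\mathcal T$. Integrating against $Le^{-Lu}du$ gives the upper bound with error $O(\delta_M)L$.

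For the lower bound, write $Q\in\mathcal T$ as $\min(Q,M)+(Q-M)_+$. The second term has rank at most $N/M$. Hence $\mathcal T$ is covered by $e^{\delta_ML}$ translates of
$$\mathcal T'=\{Q\succeq0:\tau Q\le1+2/M,\ \|Q\|_{\rm op}\le M+2\}.$$
On $(k/L)P\mathcal T'$ we have $\varphi\le k/L+O(1/M)$. Therefore $Z_V(P)\ge e^{-k-O(\delta_M)L}(k/L)^k\operatorname{vol}(P\mathcal T)$, and Stirling's formula applies. □

**Proposition 3.5.** *Every deterministic generic sequence with $k/L\to p\in(0,1)$ satisfies $\operatorname{vrad}(P\mathcal T)\to\rho(p)$.*

*Proof.* Let $\tilde P$ be uniformly random of the same rank. By Proposition 3.2 and Lemma 3.4, it suffices to prove, for regular $V$, that
$$\log Z_V(P)=\mathsf E\log Z_V(\tilde P)+o(L)=\log\mathsf EZ_V(\tilde P)+o(L).\tag{3.7}$$
The map $W\mapsto V'(W)$ is $\alpha$-strongly monotone and $\beta$-Lipschitz for $\|\cdot\|_2$. Hence the minimizer $Q(f)$ defining $\varphi(f)$ is unique and $(\beta/\alpha)$-Lipschitz in $f$. The function $\varphi$ is $\alpha$-strongly convex, with $\beta$-Lipschitz gradient $V'(Q(f))$. Its minimum is at $f=0$, where $Q(0)$ is a fixed multiple of $I$.

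*Step 1: finite programs.* A *program* is a fixed finite sequence of operations starting from $I,G_1,\dots,G_r$. The operations are linear combinations, application of the projection, and application of a Lipschitz scalar function to a matrix. We claim that for every $\varepsilon>0$ there are a list and a self-adjoint polynomial $F$ such that, for every generic sequence, the output is within $\varepsilon$ of $F(S)$ with probability tending to one.

We argue by induction, using that all the operations are Lipschitz. Linear combinations are immediate. For a scalar function $h$, approximate $h$ by a polynomial in $L^2$ of the limiting spectral law of $F(S)$. This law has compact support, and property 1 shows that the approximation error converges to its value under this law.

For the projection, write $F$ as a combination of $1$, the $X_i$, the $F_j$, and at most one new polynomial $F_{l+1}$, which we append to the list. We have $PI=0$ and $PS_i=S_i+o(1)$ for $i\le r$. Property 3 gives $PF_j(S)$. Applying $P$ to property 3 gives $PS_j=\sqrt{(1-p)/p}\,PF_j(S)+o(1)$ for $j>r$. This proves the claim.

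Outputs have bounded fourth moments in $\|\cdot\|_2$. Consequently, if $h'$ is Lipschitz, then $\mathsf E\,\tau h(\text{output})$ has a limit that is the same for all generic sequences.

*Step 2: the first equality.* Let $f$ have density proportional to $e^{-L\varphi}$. Consider the Langevin iteration
$$f_0=0,\qquad f_i=f_{i-1}-\zeta\,V'(Q(f_{i-1}))+\sqrt{2\zeta k/L}\;G_i.$$
For $\zeta\le2/(\alpha+\beta)$, [9, Theorem 1] bounds the quadratic Wasserstein distance between the laws of $f_T$ and $f$ by
$$(1-\alpha\zeta)^T\alpha^{-1/2}+2(\beta/\alpha)\sqrt\zeta.$$
Moreover, the iteration $W\leftarrow W-\beta^{-1}(\mathrm{Id}-P)V'(W)$, started at $f_i$, converges to $Q(f_i)$ with ratio $1-\alpha/\beta$. Both bounds are independent of $N$ and $P$, and replacing $k/L$ by $p$ costs $o(1)$. So the law of $Q(f)$ is approximated to any accuracy by the output of a program. By Step 1, $\mathsf E\,\tau h(Q(f))$ has the same limit for $P$ and $\tilde P$ whenever $h'$ is Lipschitz.

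Apply this to the regular potentials $V_t=x^2/2+th$, where $h=V-x^2/2$ and $0\le t\le1$. We have $Z_{V_0}=(2\pi/L)^{k/2}$ and
$$\frac d{dt}\,\frac1L\log Z_{V_t}=-\mathsf E\,\tau h(Q(f)),$$
where $Q$ and $f$ now refer to $V_t$. The derivative is uniformly bounded. Integration over $t$ gives the first equality in (3.7).

*Step 3: the second equality.* Rotate the subspace by $e^{t\Xi}$, where $\Xi$ is a skew-symmetric operator on $\mathbb S$ with $\Xi I=0$. The derivative of $\log Z_V$ at $t=0$ is $-L\,\mathsf E\langle\nabla\varphi(f),\Xi Q(f)\rangle$. Integration by parts turns it into $-\mathsf E\operatorname{div}_f(P\Xi Q(f))$, whose absolute value is at most $(\beta/\alpha)\sqrt k\,\|\Xi\|_{\rm HS}$.

A $\Delta$-Lipschitz function on $SO(L-1)$ is sub-Gaussian with variance parameter $O(\Delta^2/L)$ [2, Section 4.4]. Here $\Delta^2=O(L)$, so $\log\mathsf EZ_V(\tilde P)=\mathsf E\log Z_V(\tilde P)+O(1)$. □

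### 3.4 The Moment Subspace Is Generic

The moment subspace contains no randomness on which to condition. We instead build the matrices $S_j$ as polynomials in $r$ independent Gaussian tensors.

A *network* $\Gamma$ has $v\ge1$ vertices. Each vertex has a color in $\{1,\dots,r\}$ and $2d$ numbered ports. Exactly $2d$ ports of the network carry *legs*, numbered $1,\dots,2d$, and the other ports are paired by internal edges. Counting legs, there are $dv+d$ edges. The first $d$ legs are called left and the others right. Networks are identified under isomorphisms that preserve colors and all numberings.

For a vertex set $B$, let $e(B)$ be the number of internal edges leaving $B$, and let $\partial B$ be $e(B)$ plus the number of legs at $B$. We only consider networks with
$$\partial B\ge2d\quad\text{for every nonempty }B.\tag{3.8}$$
Applying (3.8) to $B$ and its complement gives $e(B)\ge d$ for every nonempty proper $B$. In particular, networks are connected.

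A network *splits* along a partition of its legs into two $d$-sets if some $B$ with $e(B)=d$ carries exactly the legs of one part. It is *prime* if it does not split along the left/right partition. For a prime network and a nonempty proper $B$,
$$\operatorname{cut}(B):=e(B)+\#\{\text{left legs not at }B\}+\#\{\text{right legs at }B\}\ge d+1.\tag{3.9}$$
The composition $\Gamma\circ\Gamma'$ joins the right legs of $\Gamma$ to the left legs of $\Gamma'$ in order.

**Lemma 3.6.** *A composition satisfies (3.8) and splits along the left/right partition. No network splits along two different partitions.*

*Proof.* Let $B$ meet the two factors in $B_1$ and $B_2$, where $B_1\neq\emptyset$ without loss of generality. Suppose that $B_i$ carries $l_i$ left and $r_i$ right legs of its factor. In that factor $e(B_2)\ge|l_2-r_2|$, so
$$\partial B\ge l_1+e(B_1)+|r_1-l_2|+e(B_2)+r_2\ge l_1+e(B_1)+r_1\ge2d.$$
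The vertex set of the first factor gives the splitting.

If $B$ and $B'$ split a network along different partitions, the four sets into which they divide the vertices all carry legs. The values of $\partial$ on these sets sum to at most $2d+2e(B)+2e(B')=6d$. But (3.8) requires at least $8d$. □

Let $g^{(1)},\dots,g^{(r)}$ be tensors of order $2d$ whose entries are independent standard Gaussians. An injective labeling $\phi$ of the edges of $\Gamma$ by $\{1,\dots,n\}$ assigns an entry $g_{\phi,x}$ to each vertex $x$: its color selects the tensor, and the labels at its ports give the index. Define the $n^d\times n^d$ matrix
$$T(\Gamma)=n^{-dv/2}\sum_\phi\Big(\prod_xg_{\phi,x}\Big)\,e_{\phi(\text{left})}e_{\phi(\text{right})}^\top.$$

Extend $T$ linearly and $\circ$ bilinearly to finite real combinations $s=\sum s(\Gamma)\Gamma$, and put $\langle s,s'\rangle=d!\sum_\Gamma s(\Gamma)s'(\Gamma)$. If $s$ is invariant under permutations of the left legs and of the right legs, then $T(s)$ is an operator on $\mathcal V$ with trace zero. We call $s$ *symmetric* if it is also invariant under exchanging the two sides. A monomial and its matrix position determine the labeled network, so
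$$\mathsf E\,\tau\big(T(s)^\top T(s')\big)\to\langle s,s'\rangle.\tag{3.10}$$

**Lemma 3.7.** *Let $s_1,\dots,s_l$ be orthonormal symmetric combinations of prime networks, and let $S_i=T(s_i)$. For nonempty words $w=w_1\cdots w_j$, the combinations $s_w=s_{w_1}\circ\dots\circ s_{w_j}$ are orthonormal, and*
$$\mathsf E\|U_w(S)-T(s_w)\|_2^2\to0.$$

*Proof.* Let the matrices act by multiplication on $\mathbb R^{n^d}\otimes L^2(g)$. This space has the orthonormal basis $(J,\mathcal A)$, where $J$ is a $d$-tuple and $\mathcal A$ is a multiset of entries indexing a product of Hermite polynomials. Multiplication by an entry is the sum of a creation operator, which adds the entry to $\mathcal A$, and its adjoint. All operator norms below are taken on subspaces with $|\mathcal A|$ bounded. We write $\approx$ for equality up to norm $O(n^{-1/2})$ on each such subspace.

Expand $T(\Gamma)=\sum_BT_B(\Gamma)$, where the vertices in $B$ create and the others annihilate. The matrix elements of $T_B(\Gamma)$ are $O(n^{-dv/2})$. Given the input, all labels are determined up to $O(1)$ choices, except on edges inside $B$ and left legs at $B$. Given the output, the same holds except on edges inside the complement and right legs at the complement. These two exceptional sets together contain $dv+d-\operatorname{cut}(B)$ edges. Schur's test gives
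$$\|T_B(\Gamma)\|=O(n^{(d-\operatorname{cut}(B))/2}).$$
For prime $\Gamma$, (3.9) leaves only the pure creation and pure annihilation terms.

Call a label *fresh* if it occurs in no entry of the input multiset. Let $C_\Gamma$ be the pure creation term, restricted to labelings in which every edge other than the right legs is fresh. The restriction removes $O(n^{dv-1})$ terms from each column, and each row has $O(1)$ terms. It therefore changes the operator by $O(n^{-1/2})$. With $C_i=\sum_\Gamma s_i(\Gamma)C_\Gamma$, we obtain
$$S_i\approx C_i+C_i^*.\tag{3.11}$$

Suppose that terms of $C_\Gamma$ and $C_{\Gamma'}$ have the same output, where $\Gamma$ and $\Gamma'$ are prime. Let $\mathcal X$ and $\mathcal X'$ be the sets of entries they create, identified with their vertex sets. Each label of the output tuple occurs in exactly one entry of the output multiset, and this entry lies in $\mathcal X\cap\mathcal X'$. Thus $B=\mathcal X\setminus\mathcal X'$ carries no left leg of $\Gamma$.

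The set $B$ belongs to the input of the second term. A label on an edge from $B$ to $\mathcal X\cap\mathcal X'$ is therefore not fresh for that term, so it labels a right leg of $\Gamma'$. Hence $e(B)\le d$. If $B$ were nonempty, (3.8) would force $e(B)=d$ with all right legs at $B$, contrary to primality. By symmetry, $\mathcal X=\mathcal X'$.

The repeated labels in $\mathcal X$ identify the internal edges, and the output tuple identifies the left legs. So the two terms differ only by a permutation of the right legs. A nontrivial such permutation changes the network, since the network is connected and its ports are numbered. Finally, an input tuple with distinct indices admits $(1-O(1/n))n^{dv}$ fresh labelings. Summing over the $d!$ permutations gives
$$C_i^*C_j\approx\langle s_i,s_j\rangle\,\mathrm{Id}=\delta_{ij}\,\mathrm{Id}\quad\text{on }\mathcal V\otimes L^2(g).\tag{3.12}$$

Let $\Omega$ embed $\mathcal V$ as the constant random vectors. Then $C_i^*\Omega=0$, and the definition of freshness gives exactly
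$$C_{w_1}\cdots C_{w_j}\Omega=T(s_w)\Omega.$$
Orthonormality of the $s_w$ follows from (3.10) and (3.12). Induction using (3.6), (3.11) and (3.12) gives $U_w(S)\Omega\approx T(s_w)\Omega$. This proves the lemma, because $\mathsf E\|W\|_2^2\le\|W\Omega\|^2$ for every random operator $W$ on $\mathcal V$. □

**Proposition 3.8.** *The sequence $P_{\rm mom}$ is generic.*

*Proof.* Fix a list. For $i\le r$, let $s_i$ be the normalized sum of all one-vertex networks of color $i$. These networks are prime. The matrices $T(s_i)$ are independent isotropic Gaussian vectors in the moment subspace, so they serve as the $G_i$ up to a factor $1+o(1)$.

Suppose that orthonormal symmetric combinations $s_1,\dots,s_{j-1}$ of primes have been constructed. Write $F_j=\sum_wf_wU_w$ and put $z_j=\sum_wf_ws_w$. This combination is symmetric because $F_j$ is self-adjoint. By Lemma 3.7, $z_{r+1},\dots,z_j$ are orthonormal.

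There are $1/p$ partitions of the legs into two $d$-sets. The average of $z_j$ over all permutations of the legs is therefore $p(z_j+\tilde z_j)$, where $\tilde z_j$ is a sum of $1/p-1$ permuted copies of $z_j$, one for each partition other than left/right. By Lemma 3.6, the networks in each copy split along that partition and no other. So they are prime, and copies belonging to different partitions have disjoint supports. It follows that $\langle\tilde z_i,\tilde z_j\rangle=(1/p-1)\delta_{ij}$.

Set $s_j=\tilde z_j/\sqrt{1/p-1}$. It is symmetric, and it is orthogonal to $s_1,\dots,s_r$ because its networks have at least two vertices. This completes the induction.

On multilinear tensors, $P_{\rm mom}$ acts by symmetrization. With $S_j=T(s_j)$, we get
$$P_{\rm mom}T(z_j)=pT(z_j)+\sqrt{p(1-p)}\,S_j.$$
Lemma 3.7 now gives property 3. It also gives property 1, since $\tau T(s_w)=0$ for nonempty $w$. □

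### 3.5 The Volume

Lemma 3.1 and Propositions 3.5 and 3.8 give the first formula below. The second follows from Theorem 2.3 and $D\sim n^m/m!$.

**Theorem 3.9.** *Fix $m=2d\ge4$ and let $p=2/\binom{2d}d$. As $n\to\infty$,*
$$\operatorname{vrad}(\mathcal S)\sim\rho(p)\sqrt{\frac{n^d}{d!}},\qquad\Big(\frac{\operatorname{vol}\mathcal S}{\operatorname{vol}\mathcal N}\Big)^{1/(D-1)}\sim\gamma_m\,n^{-(d-1)/2},$$
*where $\gamma_m=\rho(p)E_m\sqrt{m!/d!}$, with $E_m$ given by (2.1) and $\rho$ by (3.2).*

If $f$ is uniform in $\mathcal N$, then $\operatorname{vol}\mathcal S/\operatorname{vol}\mathcal N$ is the probability that the relaxation certifies $f_{\max}\le1$. It is also an upper bound on the probability that the relaxation is tight for $f$.

To compare with [5, 6], note that $\|f\|_{L^2(\sigma)}^2=q(1)\|f\|^2/D_h$ for harmonic $f$. On the complementary space, of dimension $O(D/n^2)$, the two norms differ by factors $n^{O(1)}$. In the $L^2$ metric, the volume radii of $\mathcal N$ and $\mathcal S$ are therefore asymptotic to
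$$E_m^{-1}\,n^{-1/2}\qquad\text{and}\qquad\rho(p)\sqrt{m!/d!}\;n^{-d/2}.$$

## 4 Numerical Values

Table 1 lists rounded values obtained from (2.1), (3.1) and (3.2). They play no role in the proofs.

| $m$ | $p$ | $E_m$ | $\psi$ | $\rho(p)$ | $\gamma_m$ |
|---|---|---|---|---|---|
| 4 | 1/3 | 1.794 | 1.451 | 1.23 | 7.65 |
| 6 | 1/10 | 1.959 | 1.987 | 1.50 | 32.2 |

**Table 1** The constants in Theorem 3.9

The leading term $\gamma_mn^{-(d-1)/2}$ falls below one only near $n=59$ for quartics and near $n=33$ for sextics. The random quartics tested in [13] have $n=10$ and $n=12$. This suggests that the tightness seen in such experiments is an effect of small dimension. The suggestion is heuristic, since our theorems give no error bound at finite $n$.

## Conclusions

For fixed degree and growing dimension, we have determined the leading asymptotics of the volume radii of the forms bounded above by one on the sphere and, in even degree, of those certified by the basic SDP relaxation. The first is governed by the maximum of a Gaussian form. The second agrees with that of a random projection of the positive semidefinite matrices of bounded trace. Higher levels of the SOS hierarchy, the relaxations used for odd degree, and error bounds at finite $n$ are not covered here.
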